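\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{A short proof of the deviation bound for the private modified winsorized mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the deviation bound of Ramsay and Spicker for the \textit{private modified winsorized mean}, keeping their estimator and their hypotheses.
The proof counts the observations on which the estimator disagrees with a mean clipped at a fixed level.
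It rests on one elementary exponential inequality, involves no bias calculation, and treats pure and zero-concentrated differential privacy together.
We also show, by counterexample, that the bound as originally stated is false in two regimes, and we prove it with the two corrections this requires: (i) the constant grows linearly with the grid parameter $\beta$, and (ii) under pure differential privacy, the privacy term gains a factor $\sqrt{\log(4/\delta)}$, where $\delta$ is the failure probability.
Both corrections are sharp.
The original statement follows when $\beta$ is bounded and, in the pure case, the last privacy budget is bounded below.
\end{abstract}

\section{Introduction}
Subsample-and-aggregate makes a statistic private by evaluating it on disjoint blocks of data and privately averaging the results \citep{Nissim2007}.
Little is usually known about the range or the tails of the block values, so the averaging step should work with loose input bounds and few moments.
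For this purpose, \citet{RS2025} proposed the \textit{private modified winsorized mean} (PMW mean).
It clips the data at two privately estimated quantiles, averages, and adds noise.
Their main theorem bounds its error for distributions with finite variance, under adversarial contamination.

The original proof has several layers.
It compares the private quantiles with empirical quantiles, using a separate lemma for each notion of privacy, and then compares the empirical quantiles with population quantiles.
It next computes the bias of clipping at population quantiles, and finally bounds the fluctuations about the biased mean by Bernstein's inequality.

Here, we use only two crude facts about the clipping interval: it is not too wide, and few observations fall outside it.
If the clipping proportion is $\zeta$, then the interval lies within a nonrandom distance $B$ of the mean, where $B$ is of order $\sigma/\sqrt{\zeta}$, and a fraction of order $\zeta$ of the data is clipped or corrupted.
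The private clipped mean is therefore within $O(\zeta B)=O(\sigma\sqrt\zeta)$ of the mean of the clean data clipped at distance $B$.
One exponential moment bounds the error of the latter, bias included, and also gives all the counts.

\subsection{Related work}
The closest work is that of \citet{RS2025}, and we know of no other proof of their theorem.
Their argument follows the univariate analysis of \citet{LM2021}.
Sharper nonprivate results are given by \citet{OOR2025} for the trimmed mean, and by \citet{KP2025} for a winsorized mean without sample splitting.
These results concern trimming or clipping at order statistics, and do not cover endpoints produced by a noisy search on a grid.

The devices we combine are known.
Comparing a trimmed mean of contaminated data with a truncated mean of clean data, by counting exceptional points, is the method of \citet{OR2023}, which builds on the multivariate argument of \citet{LM2021}; see also \citet{ORT2026}.
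Bounding bias and fluctuation by a single exponential moment is due to \citet{Catoni2012}, and the pointwise inequality behind our Lemma~\ref{lem::exp} was used for the clipping function by \citet{FLW2017}.
Our treatment of the search noise is the usual accuracy argument for AboveThreshold \citep[Section~3.6]{DR2014}.
\citet{DY2021} also control a private clipping range through its width and the number of points it misses, for a different estimator and without contamination.

\subsection{Contributions}
This note makes three contributions.
(i) We prove the deviation bound for both versions of the PMW mean by one short argument, with explicit constants (Theorem~\ref{thm::main}).
(ii) We show that the two factors by which our bound exceeds the original one are necessary, so the original statement does not hold in its full stated range (Proposition~\ref{prop::sharp}).
(iii) We observe that the proof does not need sample splitting, and that it allows a coarser grid (Remarks~\ref{rem::split} and \ref{rem::grid}).

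\section{Preliminary material}
\subsection{Problem statement}
We wish to estimate $\mu$ in the following model.
\begin{condition}\label{cond::problem}
The variables $X_1,\ldots,X_n,Y_1,\ldots,Y_n$ are independent draws from a distribution $F$ on $\re$ with mean $\mu$ and variance $\sigma^2<\infty$.
An adversary inspects them and replaces at most $2\eta n$ of them, where $0\le\eta\le1/2$.
We observe the result, $X_1',\ldots,X_n',Y_1',\ldots,Y_n'$.
\end{condition}
For $0<q<1$, let $\xi_q$ be the left-continuous $q$th quantile of $F$.
We use only that $\xi_q$ is nondecreasing in $q$ and that
\begin{equation}\label{eqn::quantile}
\Pr(X_1<\xi_q)\le q\le\Pr(X_1\le\xi_q).
\end{equation}
The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\lesssim$, $\gtrsim$ hide universal constants.
For $a\le b$, the clipping function is $\phi_{a,b}(x)=(x\vee a)\wedge b$.
Since noisy quantiles can cross, we set $\phi_{a,b}=\phi_{b,a}$ when $a>b$.

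\subsection{Private quantile estimation}
The estimator has a version for pure differential privacy (PDP) and a version for zero-concentrated differential privacy (zCDP).
Our subject is accuracy, so these labels serve only to specify the noise.

The clipping points come from the search of \citet{Durfee2023}, in the form used by \citet{RS2025}.
Its inputs are a proportion $0<\zeta<1/2$, bounds $\ell,u\in\re$ and a grid parameter $\beta>1$.
Define the grid and the noise by
$$t_j=\ell+\beta^j-1,\qquad
D_j=\begin{cases}V_j/\varepsilon_2-V/\varepsilon_1&\text{(PDP)},\\ V_j/\sqrt{\rho_2}-V/\sqrt{\rho_1}&\text{(zCDP)},\end{cases}$$
where $V,V_1,V_2,\ldots$ are independent and standard exponential (PDP) or standard Gaussian (zCDP).
The upper clipping point $b$ is the first $t_j$, $j\ge1$, at which the empirical distribution function of the $Y_i'$, plus $D_j/n$, exceeds $1-\zeta$.
In terms of counts, the search stops as soon as
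\begin{equation}\label{eqn::stop}
\#\{i: Y_i'>t_j\}<n\zeta+D_j.
\end{equation}
The lower clipping point $a$ is the negative of the output of the same search, run with fresh noise on $-Y_1',\ldots,-Y_n'$ and with $-u$ in place of $\ell$.

\section{A deviation bound for the PMW mean}
Given $0<\delta<1$, \citet{RS2025} choose the clipping proportion
$$\zeta=16\eta+\frac{112}{3}\,\frac{\log(32K/\delta)}{n},\qquad\text{where}\qquad K=\frac{\beta(u-\ell)}{\beta-1}\vee1.$$
\begin{definition}
Let $Z_1$ be standard Laplace and $Z_2$ standard Gaussian, independent of the data and the searches.
With $a,b$ computed by the corresponding version of the search, the PDP and zCDP PMW means are
$$\tilde\mu=\frac1n\sum_{i=1}^n\phi_{a,b}(X_i')+\frac{(b-a)Z_1}{n\varepsilon_3}
\qquad\text{and}\qquad
\tilde\mu'=\frac1n\sum_{i=1}^n\phi_{a,b}(X_i')+\frac{(b-a)Z_2}{n\sqrt{2\rho_3}}.$$
\end{definition}
The two remaining conditions are also theirs.
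The first concerns the input bounds, and the second the spacing of the grid.
\begin{condition}\label{cond::bounds}
We have $\zeta<1/2$, $\ell\le\xi_{5\zeta/4}$ and $\xi_{1-5\zeta/4}\le u$.
\end{condition}
\begin{condition}\label{cond::beta}
The grid parameter satisfies
$$0<\beta-1<\frac{\xi_{5\zeta/4}-\xi_{3\zeta/4}}{u-\xi_{5\zeta/4}+1}\wedge\frac{\xi_{1-3\zeta/4}-\xi_{1-5\zeta/4}}{\xi_{1-5\zeta/4}-\ell+1}.$$
\end{condition}
Note that Condition~\ref{cond::beta} forces both numerators and both denominators to be positive.
In particular, $\sigma>0$.

\begin{theorem}\label{thm::main}
Let $0<\delta<1$, $\varepsilon_1,\varepsilon_2,\rho_1,\rho_2>3/56$ and $\varepsilon_3,\rho_3>0$.
Under Conditions~\ref{cond::problem}--\ref{cond::beta}, each of the following holds with probability at least $1-\delta$:
\begin{align}
|\tilde\mu-\mu|&\le\beta\sigma\left(66\sqrt\zeta+\frac{2\sqrt{\log(4/\delta)}}{\sqrt n\,\varepsilon_3}\right),\label{eqn::pdp}\\
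|\tilde\mu'-\mu|&\le\beta\sigma\left(66\sqrt\zeta+\frac{2}{\sqrt{n\rho_3}}\right).\label{eqn::zcdp}
\end{align}
\end{theorem}
Appendix~\ref{app::main} contains the whole proof.
For comparison, Theorem~1 of \citet{RS2025} asserts, under these hypotheses, that with probability at least $1-\delta$,
\begin{equation}\label{eqn::original}
|\tilde\mu-\mu|\lesssim\sigma\sqrt{\frac{\log(4K/\delta)}{n}}+\sigma\sqrt\eta+\frac{\sigma}{\sqrt n\,\varepsilon_3},
\end{equation}
and likewise for $\tilde\mu'$, with $\sqrt{\rho_3}$ in place of $\varepsilon_3$.
(Their assumption $\delta>4e^{-n}$ follows from $\zeta<1/2$.)
Since
$$\sqrt\zeta\le4\sqrt\eta+10\sqrt{\log(4K/\delta)/n},$$
the bound \eqref{eqn::zcdp} gives their zCDP claim whenever $\beta$ is at most a fixed constant, such as $2$.
Their experiments use $\beta=1.001$.
For such $\beta$, the bound \eqref{eqn::pdp} gives their PDP claim whenever $\varepsilon_3$ or $\delta$ is at least a fixed constant, for instance when $\varepsilon_3>3/56$ like the other budgets.
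Section~\ref{sec::sharp} shows that \eqref{eqn::original} becomes false if either restriction is dropped.

\begin{remark}[On the logarithm]
The original display omits the maximum with $1$ from $K$, although the original definition of $\zeta$ includes it.
We have restored it in \eqref{eqn::original}, since otherwise the quantity under the square root is negative for small $u-\ell$.
\end{remark}
\begin{remark}[On sample splitting]\label{rem::split}
The proof never uses independence between the two halves of the sample.
Thus, Theorem~\ref{thm::main} also holds when one sample of size $n$, with at most $2\eta n$ corrupted points, is used for both the searches and the mean.
\end{remark}
\begin{remark}[On the grid]\label{rem::grid}
The proof uses the numerators in Condition~\ref{cond::beta} only through their common upper bound $4\sigma/\sqrt\zeta$; see \eqref{eqn::overshoot}.
Theorem~\ref{thm::main} therefore holds with both numerators replaced by $4\sigma/\sqrt\zeta$, and no gap between quantiles is needed.
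\end{remark}

\section{Sharpness of the corrections}\label{sec::sharp}
A single family of three-point distributions shows that both additional factors in Theorem~\ref{thm::main} reflect the true behaviour of the estimator.
\begin{proposition}\label{prop::sharp}
Let $\beta\ge2$, $0<\delta\le1/8$, $\eta=0$, $u=-\ell=1/2$ and $\varepsilon_1=\varepsilon_2=\rho_1=\rho_2=1$, and let $n$ be so large that $\zeta\le1/4$.
There is a distribution $F$ satisfying Conditions~\ref{cond::problem}--\ref{cond::beta} such that, for all $\varepsilon_3,\rho_3>0$, each of
$$|\tilde\mu-\mu|\gtrsim\frac{\beta\sigma\sqrt{\log(4/\delta)}}{\sqrt n\,\varepsilon_3}
\qquad\text{and}\qquad
|\tilde\mu'-\mu|\gtrsim\frac{\beta\sigma}{\sqrt{n\rho_3}}$$
holds with probability at least $3\delta/2$.
\end{proposition}
The proof is in Appendix~\ref{app::counter}.
In this example $K\le2$.
Letting $\beta\to\infty$, with $\delta$ and the budgets fixed, contradicts \eqref{eqn::original} and its zCDP analogue.
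Taking $\beta=2$ and $\varepsilon_3=\delta\to0$ contradicts \eqref{eqn::original} on a fixed grid.
Appendix~\ref{app::counter} also shows that $\beta$ cannot be removed from the term $\beta\sigma\sqrt\zeta$.

\begin{thebibliography}{99}
\bibitem[Catoni(2012)]{Catoni2012}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4):1148--1185.
\bibitem[Dong and Yi(2021)]{DY2021}
Dong, W. and Yi, K. (2021). Universal private estimators. arXiv:2111.02598.
\bibitem[Durfee(2023)]{Durfee2023}
Durfee, D. (2023). Unbounded differentially private quantile and maximum estimation. \textit{Advances in Neural Information Processing Systems}, 36.
\bibitem[Dwork and Roth(2014)]{DR2014}
Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \textit{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407.
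\bibitem[Fan et~al.(2017)]{FLW2017}
Fan, J., Li, Q., and Wang, Y. (2017). Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. \textit{Journal of the Royal Statistical Society, Series B}, 79(1):247--265.
\bibitem[Kock and Preinerstorfer(2025)]{KP2025}
Kock, A.~B. and Preinerstorfer, D. (2025). Winsorized mean estimation with heavy tails and adversarial contamination. Preprint.
\bibitem[Lugosi and Mendelson(2021)]{LM2021}
Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \textit{The Annals of Statistics}, 49(1):393--410.
\bibitem[Nissim et~al.(2007)]{Nissim2007}
Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. In \textit{Proceedings of the 39th ACM Symposium on Theory of Computing}, pages 75--84.
\bibitem[Oliveira et~al.(2025)]{OOR2025}
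Oliveira, R.~I., Orenstein, P., and Rico, Z.~F. (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.
\bibitem[Oliveira and Resende(2023)]{OR2023}
Oliveira, R.~I. and Resende, L. (2023). Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.
\bibitem[Oliveira et~al.(2026)]{ORT2026}
Oliveira, R.~I., Rico, Z.~F., and Thompson, P. (2026). Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675.
\bibitem[Ramsay and Spicker(2025)]{RS2025}
Ramsay, K. and Spicker, D. (2025). Improved subsample-and-aggregate via the private modified winsorized mean. arXiv:2501.14095.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm::main}}\label{app::main}
We need only one concentration inequality.
\begin{lemma}\label{lem::exp}
Let $W_1,\ldots,W_n$ be independent and identically distributed with $\E W_1^2<\infty$, and let $L>0$.
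With probability at least $1-2e^{-L}$,
$$\Big|\sum_{i=1}^n\phi_{-1,1}(W_i)-n\E W_1\Big|\le n\E W_1^2+L.$$
\end{lemma}
\begin{proof}
We have $\exp(\phi_{-1,1}(w))\le1+w+w^2$ for all real $w$.
This follows from the exponential series when $|w|\le1$, and the right side exceeds $3$ when $w>1$ and exceeds $1$ when $w<-1$.
Hence $\E\exp(\sum_i\phi_{-1,1}(W_i))\le\exp(n\E W_1+n\E W_1^2)$.
Apply Markov's inequality, and repeat with $-W_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::main}]
Translate the data, $\ell$ and $u$ so that $\mu=0$, and put
$$L=\log(32K/\delta),\qquad k=n\zeta=16\eta n+\tfrac{112}{3}L,\qquad M=2\sigma/\sqrt\zeta,\qquad B=3\beta M.$$
The reflection $x\mapsto-x$, $(\ell,u)\mapsto(-u,-\ell)$, $\xi_q\mapsto-\xi_{1-q}$ preserves \eqref{eqn::quantile} and the conditions, and exchanges the two searches, so we describe only the upper search.

By Chebyshev's inequality, $\Pr(|X_1|>M)\le\zeta/4$, so the four quantiles in Condition~\ref{cond::beta} lie in $[-M,M]$.
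In particular, $t_0=\ell\le M$.
Let $J\ge1$ be the first index with $t_J>M$; it is not random.
Since $t_J=t_{J-1}+(\beta-1)(t_{J-1}-\ell+1)$ and $t_{J-1}\le M$, Condition~\ref{cond::beta} gives
\begin{equation}\label{eqn::overshoot}
\begin{split}
t_J&\le M+(\beta-1)(M-\xi_{1-5\zeta/4})+(\beta-1)(\xi_{1-5\zeta/4}-\ell+1)\\
&\le M+2(\beta-1)M+2M\le B.
\end{split}
\end{equation}

\textit{Step 1: a good event.}
Fix a set of $F$-probability $p$, and let $N$ be the number of clean points from one half of the sample that fall in it, or any count within $2\eta n$ of this number.
Lemma~\ref{lem::exp}, applied to $1/8$ times the indicator of the set, shows that with probability at least $1-2e^{-L}$,
$$|N-np|\le np/8+8L+2\eta n\le np/8+3k/14.$$
Thus $N<k/2$ if $p\le\zeta/4$, $N>3k/2$ if $p\ge2\zeta$, and $N\le5k$ if $p\le4\zeta$.
We use this for four sets.
We also apply Lemma~\ref{lem::exp} to $W_i=X_i/B$, for which $n\E W_1^2+L\le k/36+L\le k$.
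Outside an event of probability at most $10e^{-L}$, we obtain:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item fewer than $k/2$ of the $Y_i'$ lie outside $[-M,M]$;
\item more than $3k/2$ of the $Y_i'$ lie in each of $(-\infty,\xi_{2\zeta}]$ and $[\xi_{1-2\zeta},\infty)$;
\item $\xi_{2\zeta}\le X_i=X_i'\le\xi_{1-2\zeta}$ for all but at most $5k$ indices $i$;
\item $|\sum_i\phi_{-B,B}(X_i)|\le kB$.
\end{enumerate}
As $L>2$, a standard exponential or Gaussian variable exceeds $L$ in absolute value with probability at most $e^{-L}$.
If $|V|,|V_j|\le L$, then $|D_j|\le56L/3\le k/2$: for PDP because $V,V_j\ge0$, and for zCDP because $2\sqrt{56/3}\le56/3$.
So, outside a further event of probability at most $2(K+2)e^{-L}$,
\begin{enumerate}[label=(\alph*),start=5]
\item in each search, $|D_j|\le k/2$ for $1\le j\le K$ and for $j=J$.
\end{enumerate}
The total failure probability is at most $16Ke^{-L}=\delta/2$.
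Assume (a)--(e) from now on.

\textit{Step 2: the clipping points.}
By (a) and (e), the stopping rule \eqref{eqn::stop} holds at $j=J$, so $b\le t_J\le B$.
Now consider $j\ge1$ with $t_j<\xi_{1-2\zeta}\vee(-M)$.
Then $\ell+j(\beta-1)\le t_j\le\xi_{1-5\zeta/4}\le u$, so $j\le K$.
More than $3k/2$ of the $Y_i'$ exceed $t_j$, either by (b), or by (a) and $n>2k$.
By (e), the search does not stop at $j$.
Hence $b\ge\xi_{1-2\zeta}\vee(-M)$.
Together with the reflected statements, this gives
\begin{equation}\label{eqn::endpoints}
a,b\in[-B,B],\qquad a\le\xi_{2\zeta},\qquad b\ge\xi_{1-2\zeta}.
\end{equation}

\textit{Step 3: the mean.}
By (c) and \eqref{eqn::endpoints}, $\phi_{a,b}(X_i')=X_i=\phi_{-B,B}(X_i)$ for all but at most $5k$ indices.
At the remaining indices, the two clipped values differ by at most $2B$.
By (d),
$$\Big|\frac1n\sum_{i=1}^n\phi_{a,b}(X_i')\Big|\le\frac{kB+5k\cdot2B}{n}=66\beta\sigma\sqrt\zeta.$$
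Since $k\ge36\log(4/\delta)$, we also have
$$\frac{|b-a|}{n}\le\frac{2B}{n}=\frac{12\beta\sigma}{\sqrt{nk}}\le\frac{2\beta\sigma}{\sqrt{n\log(4/\delta)}}.$$
Finally, each of the bounds $|Z_1|\le\log(4/\delta)$ and $|Z_2|\le\sqrt{2\log(4/\delta)}$ fails with probability at most $\delta/4$.
This proves \eqref{eqn::pdp} and \eqref{eqn::zcdp}.
\end{proof}

\section{Counterexample to the bound of Ramsay and Spicker (2025)}\label{app::counter}
This appendix is not needed for Theorem~\ref{thm::main}.
The two missing factors can be traced to two steps in \citet{RS2025}.
First, the proofs of their Lemmas~2 and~3 evaluate the stopping rule at an index $k_2$ that need not be an integer.
The next grid point can be almost $\beta$ times as far from $\ell-1$.
Second, the proof of their Theorem~1 uses $\Pr(Z_1\ge1)=e^{-n}$, whereas this probability is $1/(2e)$.

\subsection{The privacy term}
\begin{proof}[Proof of Proposition~\ref{prop::sharp}]
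Let $F$ put mass $6\zeta/5$ at each of $\pm3\beta/2$, and the remaining mass at $0$.
Then $\mu=0$, $\sigma\le3\beta\sqrt\zeta$, and
$$\xi_{5\zeta/4}=\xi_{1-5\zeta/4}=0,\qquad \xi_{1-3\zeta/4}=-\xi_{3\zeta/4}=3\beta/2.$$
Both ratios in Condition~\ref{cond::beta} equal $\beta$, so Conditions~\ref{cond::problem}--\ref{cond::beta} hold.
As $1\le K\le2$, the number $k=n\zeta$ satisfies $129\le k\lesssim\log(4/\delta)$.

The first grid point is $t_1=\beta-3/2\in(0,3\beta/2)$, so the number $N$ of $Y_i$ above it is binomial with mean $6k/5$.
The noise $D_1$ has mean $0$ and variance $2$.
By \eqref{eqn::stop} and Chebyshev's inequality,
$$\Pr(b=t_1)=\Pr(N-D_1<k)\le\frac{6k/5+2}{(k/5)^2}\le\frac14.$$
We always have $a\le-t_1<0$.
Therefore, with probability at least $3/4$,
$$b-a\ge b\ge t_2=\beta^2-\frac32\ge\frac{\beta^2}{2}\ge\frac{\beta\sigma}{6\sqrt\zeta}.$$

Let $Z$ stand for $Z_1$ or $Z_2$, and define $z>0$ by $\Pr(Z\ge z)=2\delta$.
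The variable $Z$ is symmetric and independent of everything else.
So, with conditional probability at least $2\delta$, we have $|Z|\ge z$ and the added noise does not have the opposite sign to the clipped mean.
Thus each of
$$|\tilde\mu|\ge\frac{\beta\sigma z}{6\varepsilon_3\sqrt{nk}}\qquad\text{and}\qquad|\tilde\mu'|\ge\frac{\beta\sigma z}{6\sqrt{2\rho_3nk}}$$
holds with probability at least $3\delta/2$.
To finish, note that for $\delta\le1/8$ we have $z=\log(1/(4\delta))\gtrsim\log(4/\delta)$ in the Laplace case, and $z\gtrsim\sqrt{\log(4/\delta)}$ in the Gaussian case.
\end{proof}

\subsection{The contamination term}
Use the same construction with $\eta=1/100$, and with $n$ again so large that $\zeta\le1/4$.
Leave the $Y_i$ uncorrupted, so that $a<0$ and $b\ge t_2$ with probability at least $3/4$, as before.
Consider two adversaries, one of which moves the first $\lfloor n/50\rfloor$ of the $X_i$ to $0$, while the other moves them to $t_2$.
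Run the estimator with the same noise in both cases.
When $b\ge t_2$, the two outputs differ by $t_2\lfloor n/50\rfloor/n\gtrsim\beta^2\gtrsim\beta\sigma\sqrt\zeta$.
Hence one of the two adversaries causes an error $\gtrsim\beta\sigma\sqrt\zeta$ with probability at least $3/8>\delta$, however large $\varepsilon_3$ or $\rho_3$ is.

\end{document}
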